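# Non parametric estimation of the Madogram when maxima are missing not at random

Claude

*Autonomous unpublished manuscript*

## Résumé (Français)

Nous estimons le madogramme lorsque la probabilité d'observer un maximum dépend, de façon inconnue, de sa propre valeur. La max-stabilité suffit à identifier la copule. Nous construisons un estimateur fortement consistant puis, pour une copule régulière, un estimateur vérifiant un théorème central limite fonctionnel à la vitesse paramétrique.

## Abstract (English)

We consider $T$ pairs of maxima with an extreme value copula and unknown margins. Each coordinate is recorded with a positive probability that is an unknown measurable function of its own value. Estimators of the Madogram designed for data missing completely at random can then be inconsistent.

We prove that max-stability identifies the copula, for every Pickands dependence function. Outside independence, it also identifies the margins and the missing mechanism. No instrument, completeness condition or parametric model is needed.

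Under a logarithmic moment condition on the recording probabilities, we construct a strongly consistent estimator. If the Pickands function is smooth with positive second derivative, a corrected estimator satisfies a functional central limit theorem at rate $\sqrt T$ on compact subsets of $(0,1)$. The recording probabilities need not be continuous or bounded away from zero.

# Introduction

## Context

The dependence between maxima is described by the Pickands dependence function [Pickands, 1981], or equivalently by the $\lambda$-FMadogram of [Naveau et al., 2009]. With complete data and unknown margins, both can be estimated at the parametric rate ([Genest and Segers, 2009], [Marcon et al., 2017]).

Environmental records are seldom complete. Using the hybrid copula estimator of [Segers, 2015], [Boulin, 2021] obtained strong consistency and a functional central limit theorem for the Madogram with missing data. [Boulin et al., 2022] extended these results to any dimension. Both works assume that the data are missing completely at random (MCAR). For extremes this is a serious restriction, since a storm may disable the gauge that should measure it. Other recent works treat incomplete blocks [Simpson and Northrop, 2025] or right censoring independent of the data [Bladt, 2026].

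Missingness driven by the missing value itself is called *self-censoring*. It usually prevents identification. [Brown, 1990] studies it for Gaussian vectors, and [D'Haultfœuille, 2010] uses a fully observed instrument. The closest work is [Li et al., 2023], where a multivariate self-censoring model is identified under a completeness assumption, with probabilities bounded away from zero. Their identifying integral equation is ill-posed, and their asymptotically normal estimators require a correct parametric model for the selection odds ratio.

We show that max-stability can replace both the completeness assumption and the parametric model. To our knowledge, neither identification nor a rate of convergence was known for the Pickands function in this setting.

The main ingredients are two rigidity properties of extreme value copulas, Propositions 1 and 2. We combine them with established devices: one-step correction with sample splitting [Bickel et al., 1993], regularized Riesz representers [Chernozhukov et al., 2022], selection of the solution nearest to a consistent estimator [Lehmann and Casella, 1998], and regularization of measurable solutions of functional equations [Járai, 2005].

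## Definitions and Notation

Let $(X,Y)$ have margins $F,G$ and copula $C$. A Pickands function is a convex function $A$ on $[0,1]$ with $\lambda\vee(1-\lambda)\le A(\lambda)\le1$. Its extreme value copula is $C_A(u,v)=(uv)^{A(\log v/\log uv)}$. If $C=C_A$, the $\lambda$-FMadogram equals

$$\nu(\lambda)=\tfrac12\mathbb E\big|F(X)^\lambda-G(Y)^{1-\lambda}\big|=\frac{A(\lambda)}{A(\lambda)+\lambda(1-\lambda)}-\frac12\Big(\frac1{1+\lambda}+\frac1{2-\lambda}\Big).\tag{1}$$

We pass freely from $(u,v)$ to $s=-\log u$ and $t=-\log v$, and write

$$z=t/s,\qquad\lambda=t/(s+t),\qquad\ell(s,t)=(s+t)A(\lambda),\qquad R=s+t-\ell .$$

Subscripts $1,2$ on $C,\ell,R$ and on functions derived from them denote partial derivatives. When $A'$ is locally Lipschitz, $C_A$ has the density

$$c=c_A=e^R(\alpha+\rho),\qquad\alpha=\ell_1\ell_2,\qquad\rho=R_{12}=\frac{\lambda(1-\lambda)A''(\lambda)}{s+t}.\tag{2}$$

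Formula (2) defines $c_B$ for any $C^2$ function $B$. We write $c_s,c_t$ for the partial derivatives of $c$.

We observe i.i.d. copies $(I_iX_i,J_iY_i,I_i,J_i)$, $1\le i\le T$, where $I$ and $J$ indicate that $X$ and $Y$ are recorded. Their law determines the measures

$$q_1(dx)=\mathbb P(X\in dx,I=1),\qquad q_2(dy)=\mathbb P(Y\in dy,J=1),$$

$$q(dx,dy)=\mathbb P(X\in dx,Y\in dy,IJ=1).$$

The empirical versions are $\hat q_1,\hat q_2,\hat q$, and $\mu=q_1\otimes q_2$. Sobolev spaces are denoted by $H^j$ and weak convergence by $\rightsquigarrow$. The symbol $\lesssim$ hides constants independent of $T$. Approximate minimizers are chosen measurably, and an estimator takes a fixed arbitrary value when its definition is void.

Chapter 1 states the results and Chapter 2 proves them. Appendix A gathers elementary properties of the Pickands function. Appendix B recalls the results we use from the literature.

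# Chapter 1. Non parametric estimation of the Madogram under self-censoring

## 1.1 Identifiability

**Assumption A.** *The margins $F,G$ are continuous and $C=C_A$ is an extreme value copula.*

**Assumption B.** *There are measurable functions $\pi_1,\pi_2:\mathbb R\to(0,1]$ and a constant $\kappa>0$ such that*

$$\mathbb E[I\mid X,Y]=\pi_1(X),\qquad\mathbb E[J\mid X,Y]=\pi_2(Y),\qquad\mathbb E[IJ\mid X,Y]=\kappa\,\pi_1(X)\pi_2(Y).$$

All of $F,G,A,\pi_1,\pi_2,\kappa$ are unknown. Constant functions $\pi_1,\pi_2$ give the MCAR model of [Boulin, 2021], with $\kappa=p_{XY}/(p_Xp_Y)$ in the notation of that work. The case $\kappa=1$ is the strict self-censoring model of [Li et al., 2023].

**Theorem 1 (Identifiability).** *Under Assumptions A and B, the law of $(IX,JY,I,J)$ determines $A$ and $\kappa$. If $A\not\equiv1$, it also determines $F$, $G$, and the functions $\pi_1,\pi_2$ almost everywhere.*

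There is no regularity condition on $A$, so copulas with a singular part are covered.

**Remark 1.** Assumption B and dependence alone would not suffice. Take the copula density $1+(1-2u)(1-2v)$, with $\pi_1=\pi_2=1/2$ and $\kappa=1$. Let $f\neq0$ be small, bounded and orthogonal to $1$ and $u$. Multiplying the density by $1+f(u)$ and dividing $\pi_1$ by $1+f(u)$ changes the copula but not the observed law.

**Corollary 1 (Arbitrary dimension).** *Let $(X_1,\dots,X_d)$ have continuous margins and an extreme value copula. Suppose that, for every set $S$ of coordinates, the conditional probability of recording all of them is $\kappa_S\prod_{j\in S}\pi_j(X_j)$, where $\pi_j>0$, $\kappa_S>0$ and $\kappa_{\{j\}}=1$. Then the observed law determines the copula.*

**Corollary 2 (The largest values are never recorded).** *Modify Assumption B by letting each $\pi_j$ be positive below an unknown threshold and zero above it, with $q_1,q_2\ne0$. If $A'(0+)=-1$ and $A'(1-)=1$, the observed law still determines $A$ among all Pickands functions.*

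## 1.2 Definition of the estimator

The hybrid estimator of [Boulin, 2021] can be inconsistent here. For example, let $X=Y$ be uniform, $\pi_1=1$ and $\pi_2(y)=1-y/2$. Then $\nu(1/2)=0$, but the two observed margins differ, so the hybrid estimator has a positive limit.

We instead look for weights that restore max-stability. Let $M$ be a tuning constant.

**Assumption C.** $\mathbb E\log\{1/\pi_1(X)\}<M$ *and* $\mathbb E\log\{1/\pi_2(Y)\}<M$.

These expectations are finite, for instance, if $\pi_1$ is bounded below by a power of $F(1-F)$ and $\pi_2$ by a power of $G(1-G)$.

Cut the real line into $L=\lfloor T^{1/4}\rfloor$ intervals containing equal numbers, up to one, of the recorded $X_i$. Do the same for the recorded $Y_i$. Weights $\omega_1,\omega_2$ are *admissible* if they are constant on the respective cells and

$$\omega_j\ge\tfrac12,\qquad\int\omega_j\,d\hat q_j=1,\qquad\int\omega_j\log\omega_j\,d\hat q_j\le M.$$

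Let $F_\omega,G_\omega$ be the distribution functions of $\omega_1\hat q_1$ and $\omega_2\hat q_2$. For a Pickands function $B$ and a number $a\ge0$, put

$$\Gamma(\omega,B,a)=\sup_{x,y}\left|\int_{x'\le x,\,y'\le y}\omega_2(y')\,d\hat q(x',y')-a\int_{x'\le x}(C_B)_1\big(F_\omega(x'),G_\omega(y)\big)\,d\hat q_1(x')\right|.$$

The version of the partial derivative is specified in Lemma A.1.

**Definition 1.** *Choose admissible weights $\omega$, a Pickands function $\bar A$ and $\bar\kappa\ge0$ that minimize $\Gamma$ up to $1/T$. Set $\bar F=F_\omega$ and $\bar G=G_\omega$, and define $\bar\nu$ from $\bar A$ by (1).*

**Theorem 2 (Strong consistency).** *Under Assumptions A, B and C, almost surely,*

$$\|\bar A-A\|_\infty\to0,\qquad\|\bar\nu-\nu\|_\infty\to0,\qquad\bar\kappa\to\kappa .$$

*If $A\not\equiv1$, then also $\|\bar F-F\|_\infty+\|\bar G-G\|_\infty\to0$ almost surely.*

## 1.3 Functional central limit theorem

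**Assumption D.** *$A$ is of class $C^5$ on $(0,1)$, with $A''>0$.*

Put $s_0=-\log F$ and $t_0=-\log G$. The recording probabilities cancel in the density ratio

$$r_0(x,y):=\frac{dq}{d\mu}(x,y)=\kappa\,c_A\big(s_0(x),t_0(y)\big).\tag{1.1}$$

The only rough functions on the right side are $s_0$ and $t_0$, and they are monotone. This will let us estimate them at a rate close to $T^{-1/3}$, which is enough for a one-step correction.

For $b>1$, define

$$\Lambda_b=\Big[\frac1{1+b},\frac b{1+b}\Big],\qquad\Omega_b=\{(s,t):s,\ t,\ t/s\in(1/b,b)\}.$$

Functions of $(s,t)$ are viewed as functions of $(x,y)$ through $s_0,t_0$. The derivative of (1.1) with respect to $\theta_0=(s_0,t_0,A,\kappa)$, in the direction $w=(\xi,\eta,h,k)$, is

$$\mathcal Lw=\kappa\big\{\xi(x)c_s+\eta(y)c_t+\dot c[h]\big\}+kc,\qquad\dot c[h]=\frac{d}{d\tau}c_{A+\tau h}\Big|_{\tau=0}.\tag{1.2}$$

We set $\mathcal Lw=0$ outside $\Omega_b$. The domain of $\mathcal L$ is

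$$\mathcal H=L^2(q_1)\times L^2(q_2)\times H^2(\Lambda_b)\times\mathbb R,$$

with $q_1,q_2$ restricted to $s_0,t_0\in[1/b,b]$.

Split the sample into three blocks of size $T_0=\lfloor T/\log T\rfloor$ and a fourth of size $T_1=T-3T_0$. Put

$$\delta=T^{-1/3}\log T,\qquad\varepsilon=T^{-0.56}.$$

**Step 1: window.** Compute Definition 1 on the first block, and let $\bar\theta=(-\log\bar F,-\log\bar G,\bar A,\bar\kappa)$. Let $W=\mathcal I\times\mathcal J$ be the rectangle on which the first two components of $\bar\theta$ lie in $[1/b,b]$.

**Step 2: least squares.** Let $\Theta$ be the set of $\theta=(s,t,B,a)$ such that

- $s:\mathcal I\to[1/(2b),2b]$ and $t:\mathcal J\to[1/(2b),2b]$ are nonincreasing,
- $\|B\|_{C^5(\Lambda_{4b^2})}\le M$ and $0\le a\le M$.

Let $d$ be the sum of the uniform distances between the four components. Put $r_\theta(x,y)=a\,c_B(s(x),t(y))\mathbb 1_W(x,y)$. With unprimed variables from the second block and primed variables from the third, set

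$$\mathbb M(\theta)=\frac1{T_0}\sum_{i=1}^{T_0}\big\{I_iJ_i'\,r_\theta(X_i,Y_i')^2-2I_iJ_i\,r_\theta(X_i,Y_i)\big\}.$$

Among the points with $\mathbb M(\theta)\le\inf_\Theta\mathbb M+\delta^2$, choose $\tilde\theta=(\tilde s,\tilde t,\tilde A,\tilde\kappa)$ minimizing $d(\theta,\bar\theta)$ up to $1/T$. Write $\tilde r=r_{\tilde\theta}$ and $\tilde\lambda=\tilde t/(\tilde s+\tilde t)$.

**Step 3: correction.** Let $\tilde{\mathcal L}$ be (1.2) evaluated at $\tilde\theta$ on $W\cap\{\tilde\lambda\in\Lambda_b\}$, and zero elsewhere. Put $\tilde a_1=\tilde{\mathcal L}(1,0,0,0)$ and $\tilde a_2=\tilde{\mathcal L}(0,1,0,0)$. Let $\tilde q_1,\tilde q_2$ be the empirical measures of the second block, and $\tilde\mu=\tilde q_1\otimes\tilde q_2$.

Let $\mathcal V$ be the space of $w$ with $\xi,\eta$ bounded, $h\in H^3(\Lambda_b)$, and

$$\int\tilde a_1\,\tilde{\mathcal L}w\,d\tilde q_2(y)=0\quad\text{for all }x\in\mathcal I,\qquad\int\tilde a_2\,\tilde{\mathcal L}w\,d\tilde q_1(x)=0\quad\text{for all }y\in\mathcal J.\tag{1.3}$$

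With sums running over the fourth block, define

$$Q(w)=\int(\tilde{\mathcal L}w)^2d\tilde\mu+\varepsilon\|h\|_{H^3}^2,$$

$$\mathcal R(g)=\frac1{T_1}\sum_iI_iJ_i\,g(X_i,Y_i)-\frac1{T_1(T_1-1)}\sum_{i\ne j}I_iJ_j\,(g\tilde r)(X_i,Y_j).$$

**Definition 2.** *Let $(\hat\xi,\hat\eta,\hat h,\hat k)$ minimize $Q(w)-2\mathcal R(\tilde{\mathcal L}w)$ over $\mathcal V$. The corrected estimator is $\hat A=\tilde A+\hat h$, and $\hat\nu$ is obtained from it by (1).*

**Theorem 3 (Functional central limit theorem under self-censoring).** *Suppose that Assumptions A to D hold. There is $b_0\ge1$, depending only on $A$ and equal to $1$ if $A$ is real analytic on $(0,1)$, with the following property. Let $b>b_0$, and let $M$ also exceed $\kappa$ and $\|A\|_{C^5(\Lambda_{4b^2})}$.*

*(i) For each $\lambda\in\Lambda_b$, there is a unique $g_\lambda\in\mathcal L\mathcal H$ such that $\int g_\lambda\,\mathcal Lw\,d\mu=h(\lambda)$ for all $w\in\mathcal H$.*

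*(ii) In $\ell^\infty(\Lambda_b)$,*

$$\sqrt T(\hat A-A)\rightsquigarrow\mathbb G,\qquad\sqrt T(\hat\nu-\nu)\rightsquigarrow\Big(\frac{\lambda(1-\lambda)}{\{A(\lambda)+\lambda(1-\lambda)\}^2}\,\mathbb G(\lambda)\Big)_{\lambda\in\Lambda_b}.$$

*Here $\mathbb G$ is a continuous centered Gaussian process with covariance $\mathbb E[\Psi_\lambda\Psi_{\lambda'}]$, where*

$$\Psi_\lambda=IJ\,g_\lambda(X,Y)-I\,g_\lambda^{(1)}(X)-J\,g_\lambda^{(2)}(Y),$$

$$g_\lambda^{(1)}(x)=\int g_\lambda r_0\,dq_2(y),\qquad g_\lambda^{(2)}(y)=\int g_\lambda r_0\,dq_1(x).$$

*(iii) The limit variance is positive and equals*

$$\int g_\lambda^2\,dq-\int\big(g_\lambda^{(1)}\big)^2dq_1-\int\big(g_\lambda^{(2)}\big)^2dq_2+2\int g_\lambda^{(1)}g_\lambda^{(2)}\,dq .$$

Every compact subset of $(0,1)$ lies in some $\Lambda_b$, and the limit does not depend on $M$.

**Remark 2.** Outside independence, the five models of [Boulin, 2021] are analytic with $A''>0$. These are the asymmetric logistic, negative logistic and mixed models, the Hüsler–Reiss model and the t-EV model. Theorem 3 applies to them for every $b>1$. Corollary 2 applies to the Gumbel, Galambos and Hüsler–Reiss models.

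# Chapter 2. Proofs

## 2.1 Proofs of identifiability

We use the conditional laws $K(u,\cdot)$ and $K^*(v,\cdot)$ and the constants $m_1,m_2$ of Lemma A.1. A superscript $\circ$ refers to a second model.

**Proposition 1 (Rigidity).** *Let $C,C^\circ$ be extreme value copulas and let $\vartheta>0$. Let $f,g$ be almost everywhere positive probability densities on $(0,1)$, with distribution functions $\phi,\psi$. Suppose that*

$$C^\circ(\phi(u),\psi(v))=\vartheta\int_{[0,u]\times[0,v]}f(u')g(v')\,dC(u',v')\qquad\text{for all }u,v.\tag{2.1}$$

*Then $\vartheta=1$ and $C^\circ=C$. If $C$ is not the independence copula, then $\phi$ and $\psi$ are the identity.*

**Proof.** The maps $\phi,\psi$ and their inverses are absolutely continuous. The hypothesis is therefore symmetric in $C$ and $C^\circ$. It is also symmetric in the two coordinates.

*Step 1: a mixed copula.* Regard (2.1) as an identity between measures. Divide it by $f$ and integrate over $[0,u]\times[0,\psi^{-1}(v)]$. This gives

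$$D(u,v):=\int_0^uC_1^\circ(\phi(w),v)\,dw=\vartheta\int_0^vC_2(u,\psi^{-1}(w))\,dw.\tag{2.2}$$

Taking $u=v=1$ yields $\vartheta=1$.

*Step 2: the upper boundary.* Fix $u\in(0,1)$ and let $v\to1$. By the second expression in (2.2),

$$\frac{u-D(u,v)}{1-v}\to(1-m_2)u .$$

Since $C_1^\circ(\cdot,v)\le v^{1-m_2^\circ}$, the first expression shows that this limit is at least $(1-m_2^\circ)u$. By symmetry, $m_j=m_j^\circ$ for $j=1,2$. If these constants vanish, both copulas are the independence copula. Assume from now on that they are positive.

*Step 3: the lower tail.* Put $\sigma(s)=-\log\phi(e^{-s})$ and $\chi(t)=-\log\psi^{-1}(e^{-t})$. As $C_1^\circ$ is nonincreasing in its first argument, (2.2) gives

$$\big(\ell_1^\circ e^{R^\circ}\big)(\sigma(s),t)\le\frac{D(u,v)}{uv}\le\int_t^\infty e^{R(s,\chi(w))-(w-t)}\,dw\le e^{m_1s}.\tag{2.3}$$

Let $(0,z^*)$ be the interior of $\{z:\ell_1^\circ(1,z)>0\}$. If $z^*<\infty$, concavity gives $R^\circ(1,z)\ge R_1^\circ(1,z)=1$ for $z>z^*$, so $R^\circ(1,z^*)=1$. In all cases, $\sup_{z<z^*}R^\circ(1,z)=m_1^\circ=m_1$.

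Take $t=z\sigma(s)$ in (2.3), with $z<z^*$. Letting $s\to\infty$ and then $z\uparrow z^*$ shows that $\limsup\sigma(s)/s\le1$. By symmetry,

$$\sigma(s)/s\to1,\qquad\chi(t)/t\to1\qquad(s,t\to\infty).$$

For $\tau\in(0,1)$, large $t$ and $w\ge t$, it follows that

$$R(s,\chi(w))\le(1+\tau)R(s,w)\le R(s,t)+(1-\tau)(w-t)+2\tau s .$$

The integral in (2.3) is therefore at most $\tau^{-1}e^{R(s,t)+2\tau s}$. Put $t=zs$, take logarithms, divide by $s$, and let $s\to\infty$ and then $\tau\to0$. We obtain $R^\circ(1,z)\le R(1,z)$ for $z<z^*$.

If $z^*<\infty$, this forces $R(1,z^*)=1$, so the inequality holds for all $z$. Symmetry gives $R^\circ=R$, that is, $C^\circ=C$.

*Step 4: iteration.* Now that $C^\circ=C$, every iterate of $\Phi=(\phi,\psi)$ satisfies (2.1). By (2.2),

$$K(\phi^n(u),dv)\,du=K^*(\psi^{-n}(v),du)\,dv,\qquad n\in\mathbb Z .$$

Orbits are monotone, so $\phi^n$ and $\psi^n$ have nondecreasing pointwise limits $\phi^\pm$ and $\psi^\pm$ as $n\to\pm\infty$. Weak continuity of the kernels gives

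$$K(\phi^\pm(u),dv)\,du=K^*(\psi^\mp(v),du)\,dv.\tag{2.4}$$

Both margins of this measure are uniform. But $K(1,\cdot)$ has an atom, and $K(0,[0,v])/v\to\infty$ as $v\to0$. Hence $\phi^\pm$ maps $(0,1)$ into $(0,1)$. The same holds for $\psi^\pm$.

Suppose that $\phi$ is not the identity, and let $U$ be a component of $\{\phi(u)\ne u\}$. On $U$, the functions $\phi^\pm$ are constant and equal to the two endpoints $u_\pm\in(0,1)$ of $U$. By (2.4), $|U|K(u_+,\cdot)$ is bounded by Lebesgue measure.

Thus $v\mapsto v(\ell_1e^R)(-\log u_+,-\log v)$ is Lipschitz, and $A'$ is locally Lipschitz. Consequently $C$ and its conditional laws have the density (2), the function $\alpha$ is continuous, and (2.1) reads $c\circ\Phi=c$ almost everywhere.

Equation (2.4) now shows that $K^*(\psi^\pm(v),\cdot)$ has a constant density on $U$ for almost every $v$. Each fixed point of $\psi$ is either interior to the fixed set or a limit of endpoints of components of its complement. By weak continuity,

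$$c(\cdot,v)\text{ is a.e. constant on }U\text{ whenever }\psi(v)=v\in(0,1).\tag{2.5}$$

The symmetric statement holds for each component $V$ of $\{\psi(v)\ne v\}$.

*Step 5: contradiction.* There is an open cone on which $0<\ell_1<1$. On it, $R_1>0$, and $\alpha>0$ because $s\ell_1+t\ell_2=\ell\ge s$. Choose a rectangle $U_0\times V_0$ in this cone with $U_0\subset U$. Shrinking it, we may assume that $V_0$ consists of fixed points of $\psi$ or lies in one component $V$.

In the first case, (2.5) says that $c$ depends only on $t$ in this rectangle. Along the ray of slope $z$,

$$c=e^{tR(1/z,1)}\{\alpha(1,z)+\rho(1/z,1)/t\}.\tag{2.6}$$

For almost all $z$ in an interval, these analytic functions of $t$ coincide. So $R(1/z,1)$ is constant on that interval, which contradicts $R_1>0$.

In the second case, $c$ is almost everywhere constant on each side of $U\times V$, and $\Phi^n$ converges on $U\times V$ to one corner. Take a point of $U\times V$ near this corner and not on the ray through it. Its own ray meets one of the two adjacent sides near the corner. On that side, $\rho=c\,e^{-R}-\alpha$ with $c$ constant.

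Since $\rho$ is homogeneous and $R,\alpha$ are continuous, $c$ has at most two limit values at the corner, outside a null set. Almost every orbit avoids that null set, and $c\circ\Phi^n=c$. So $c$ takes at most two values almost everywhere on $U\times V$. This is impossible, because (2.6) is a nonconstant analytic function on each ray of the cone.

Hence $\phi$ is the identity, and so is $\psi$ by symmetry. $\square$

**Proof of Theorem 1.** Suppose that two models give the same $q_1,q_2,q$. Then $dF^\circ=(\pi_1/\pi_1^\circ)\,dF$ and $dG^\circ=(\pi_2/\pi_2^\circ)\,dG$. The second joint law has density $(\kappa/\kappa^\circ)(\pi_1/\pi_1^\circ)(\pi_2/\pi_2^\circ)$ with respect to the first. After the transformation $(F,G)$, this is (2.1) with $\vartheta=\kappa/\kappa^\circ$. Proposition 1 concludes. $\square$

**Proof of Corollary 1.** Theorem 1 determines the set $S$ of coordinates that are dependent on at least one other coordinate, and it determines $\pi_j$ for $j\in S$. Dividing the recorded measure of $X_S$ by $\prod_{j\in S}\pi_j$ and normalizing gives the law of $X_S$.

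If $j\notin S$, the spectral measure gives no mass to points where coordinate $j$ and another coordinate are both positive. So $X_j$ is independent of the vector of all other coordinates. $\square$

**Proof of Corollary 2.** Two models with the same observed law satisfy (2.2) for small $u,v$, with some $\vartheta>0$. Here $m_1=m_2=1$. For small $0<u_1<u_2$, the second expression in (2.2) gives

$$\{D(u_2,v)-D(u_1,v)\}/v\to0\qquad(v\to0).$$

The first expression bounds this ratio below by $(1-m_1^\circ)(u_2-u_1)$. So $m_1^\circ=1$, and likewise $m_2^\circ=1$. Step 3 uses only small $u,v$ and is unaffected by the factor $\vartheta$. It gives $C^\circ=C$. $\square$

## 2.2 Proof of strong consistency

**Proof of Theorem 2.** We may assume uniform margins. We work on the almost sure event that the errors of $\hat q_1,\hat q_2,\hat q$ over intervals and rectangles are $O(\sqrt{\log T/T})$.

Each cell $E$ has mass of order $1/L$, so $q_j(E)/\hat q_j(E)\to1$ uniformly over cells. Since $\pi_j>0$, the largest cell length tends to zero. The values of an admissible weight sum to $O(L)$ over the cells.

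Replacing $\hat q_j,\hat q$ by $q_j,q$ in $F_\omega$, in $G_\omega$ and in the first term of $\Gamma$ thus costs $o(1)$ uniformly. In the second term, replacing $\hat q_1$ by $q_1$ costs $a\cdot o(1)$, because the integrand is monotone and bounded.

Consider a sequence $(\omega,B,a)$ with $a$ bounded. The entropy constraint makes $\omega_1\pi_1$ and $\omega_2\pi_2$ uniformly integrable. By the Dunford–Pettis theorem, along a subsequence they converge weakly in $L^1$ to probability densities $f\ge\pi_1/2$ and $g\ge\pi_2/2$. Then $F_\omega,G_\omega$ converge uniformly to the corresponding distribution functions $\phi,\psi$. We may also assume that $B\to A^\circ$ uniformly and that $a\to\kappa^\circ$.

The two terms of $\Gamma$ converge respectively to

$$\kappa\int_{[0,x]\times[0,y]}\pi_1(u)g(v)\,dC(u,v)\qquad\text{and}\qquad\kappa^\circ\int_0^xC_1^\circ(\phi(u),\psi(y))\,\pi_1(u)\,du.\tag{2.7}$$

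For the first limit, test the weak convergence against the bounded function $v\mapsto\mathbb 1_{v\le y}\int_{[0,x]}\pi_1(u)K^*(v,du)$. For the second, derivatives of convergent convex functions converge at differentiability points of the limit. As $\phi$ is strictly increasing, only countably many $u$ are exceptional, and dominated convergence applies. Both convergences are uniform, since the functions are monotone in each variable and their limits are continuous.

First take $B=A$, $a=\kappa$ and $\omega_j=|E|/\hat q_j(E)$ on each cell $E$. By Jensen's inequality, the entropy of $\omega_j$ is at most $\int_0^1\log(1/\pi_j)+o(1)$, so these weights are eventually admissible. For them $f=g=1$, and the two limits in (2.7) agree. Hence $\inf\Gamma\to0$.

Now take the minimizers of Definition 1. Evaluation at $x=y=1$ shows that $\bar\kappa$ is bounded. For every subsequential limit, the two expressions in (2.7) coincide, so $\kappa^\circ>0$. Multiplying the corresponding measures by $f/\pi_1$ gives (2.1) with $\vartheta=\kappa/\kappa^\circ$.

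Proposition 1 shows that $A^\circ=A$ and $\kappa^\circ=\kappa$, and that $\phi,\psi$ are the identity if $A\not\equiv1$. The statement on $\bar\nu$ follows from (1). $\square$

## 2.3 The linearized model

Assumption D holds from now on. Let $\Omega$ be some $\Omega_b$ or the quadrant $(0,\infty)^2$. A *null direction* on $\Omega$ consists of finite measurable functions $\xi(s),\eta(t)$, a locally $H^2$ function $h$ and a constant $k$, such that

$$\xi c_s+\eta c_t+\dot c[h]+kc=0\qquad\text{a.e. on }\Omega .$$

**Proposition 2 (Infinitesimal rigidity).** *For all sufficiently large $b$, the only null direction on $\Omega_b$ is zero. If $A$ is real analytic, this holds for every $b>1$.*

**Proof.** Put $H=(s+t)h(\lambda)$, $N=\alpha+\rho$ and $\mathcal D=\xi\partial_s+\eta\partial_t$. The equation reads

$$\mathcal D\log c+k-H+\frac{H_1\ell_2+H_2\ell_1-H_{12}}N=0.\tag{2.8}$$

Multiplying by $s^2N$ and using homogeneity, we get

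$$\xi(s)P_1(s,z)+\eta(zs)P_2(s,z)=sP_0(s,z).\tag{2.9}$$

Each $P_j$ is a polynomial of degree at most two in $s$. The polynomials $P_1=s^2e^{-R}c_s$ and $P_2=s^2e^{-R}c_t$ have $C^2$ coefficients in $z$, and positive leading coefficients $R_1\alpha$ and $R_2\alpha$. The coefficients of $P_0$ are measurable and depend linearly on $(h,k)$.

*Step 1: regularity.* Work near a point where $P_1P_2\ne0$. The sets on which $|\eta|$ or a coefficient of $P_0$ exceeds a large constant have small measure. For almost every $s$, we can therefore choose $t$ avoiding these sets and satisfying (2.9). So $\xi$ is locally essentially bounded. The same holds for $\eta$, and then for the coefficients of $P_0$.

Solve (2.9) for $\xi(s)$ and average in $t$ against a smooth bump function. Substituting $t=zs$ in the term containing $P_0$ shows that $\xi$ has a $C^1$ version. So has $\eta$. By polynomial interpolation, so have the coefficients of $P_0$.

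Divide (2.9) by $P_2$ and apply $s\partial_s-z\partial_z$, which annihilates $\eta(zs)$. For fixed $z$ we obtain

$$s\xi'(s)=p(s)\xi(s)+sf(s),\qquad p(\infty)=\gamma(z):=z\frac d{dz}\log\frac{R_1}{R_2}(1,z)>0.\tag{2.10}$$

Here $p$ and $f$ are rational, regular at infinity, and have poles only at zeros of $P_1P_2$.

*Step 2: unique continuation.* Let $O$ be the open set of points of $\Omega$ near which $\xi=\eta=0$ almost everywhere. On rays close to a point of $O$, the polynomial $P_0$ vanishes. On a thin cone around that point, (2.9) then gives $\xi(s)=0$ if and only if $\eta(t)=0$, almost everywhere. The part of this cone in $\Omega$ is connected, so it lies in $O$.

Also, $O$ is the intersection of $\Omega$ with a product set. Since rays have positive slope, these two facts show that $O$ is closed in $\Omega$. So either $O$ is empty or $O=\Omega$. In the second case $P_0=0$, and its two leading coefficients give $h=0$ and then $k=0$.

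By (2.10), a null direction is thus determined by one value of $\xi$ and by the six coefficients of $P_0$ and $\partial_zP_0$ at one $z$. The spaces of null directions have finite dimension, and restriction to a smaller $\Omega_b$ is injective.

*Step 3: reduction to large arguments.* If these spaces are nonzero for arbitrarily large $b$, the restriction maps are eventually bijective. There is then a nonzero null direction on the whole quadrant.

Suppose instead that $A$ is analytic and that a null direction on some $\Omega_b$ is given. Fix $z=z_0$. Using (2.10), continue $\xi$ along a complex path that avoids $0$ and the zeros of $P_1P_2$ and ends on the positive axis near infinity. Continue $\eta$ using (2.9). By the identity theorem in $s$, equation (2.9) persists for $z$ near $z_0$.

In both situations, (2.8) holds for all $z$ in an open interval $Z$ and all large $s$, possibly with complex $\xi,\eta$. Either $Z=(0,\infty)$ or $A$ is analytic. So the relations between $R$ and its derivatives found below hold for all $z>0$. By Step 2, it suffices to show that $\xi=\eta=0$ near infinity.

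*Step 4: growth is at most linear.* Variation of constants in (2.10) gives

$$\xi(s)=s\,a(1/s)+e\,s^{\gamma(z)}a^*(1/s),$$

where $a,a^*$ are analytic at $0$, $a^*(0)=1$, and $e$ is a constant. A logarithm can occur only if $\gamma(z)=1$. Equation (2.9) gives a similar expansion for $\eta$. Write

$$\mathcal D=\sum_j\mathcal D_j,\qquad\mathcal D_j=\xi_js^j\partial_s+\eta_jt^j\partial_t,$$

with constant coefficients $\xi_j,\eta_j$. The operator $\mathcal D_j$ raises the degree of homogeneity by $j-1$. Since

$$\log c=R+\log\alpha+\rho/\alpha-\tfrac12(\rho/\alpha)^2+\cdots$$

has terms of degrees $1,0,-1,\dots$, we can identify terms of equal degree in (2.8).

We claim that $e=0$. If $\gamma$ is not constant on $Z$, compare the expansions at two values of $z$ for which the two exponents and their difference are not integers. This gives the claim.

If $\gamma$ is constant, then $R_1/R_2$ is proportional to $z^\gamma$. Combining this with $R=sR_1+tR_2$ and $R\le s\wedge t$ gives $\beta:=\gamma-1>0$ and

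$$R=(p_1s^{-\beta}+p_2t^{-\beta})^{-1/\beta},\qquad p_1,p_2\ge1 .$$

This is the negative logistic model, for which $R_1=p_1(R/s)^\gamma$, $R_2=p_2(R/t)^\gamma$ and $\rho=\gamma R_1R_2/R$.

Suppose that $e\ne0$. Degree $\gamma$ gives $\mathcal D_\gamma R=0$, so we may normalize $\xi_\gamma=1/p_1$ and $\eta_\gamma=-1/p_2$. By (A.1),

$$\mathcal D_\gamma\log\alpha=\gamma R^\gamma\Big(\frac1{s\ell_1}-\frac1{t\ell_2}\Big),\qquad\mathcal D_\beta R=R^\gamma\Big(\frac{p_1\xi_\beta}s+\frac{p_2\eta_\beta}t\Big).$$

If $\beta\ne1$, degree $\beta$ says that these two terms sum to zero:

$$z\,(p_1\xi_\beta+\gamma/\ell_1)=\gamma/\ell_2-p_2\eta_\beta .$$

Letting $z\to0$ gives $m_2<1$ and $p_2\eta_\beta=\gamma/(1-m_2)\ne\gamma$. Letting $z\to\infty$ then shows that $\ell_1-(1-m_1)$ has exact order $1/z$. The explicit formula gives exact order $z^{-\beta}$, a contradiction.

If $\beta=1$, degrees one and zero give $H=\mathcal D_1R+\mathcal D_2\log\alpha$ and

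$$\mathcal D_0R+\mathcal D_1\log\alpha+\mathcal D_2(\rho/\alpha)+k+H_1/\ell_1+H_2/\ell_2=0 .$$

All these terms are rational in $\zeta=p_1t/(p_1t+p_2s)$, and

$$\ell_1=1-\zeta^2/p_1,\qquad\ell_2=1-(1-\zeta)^2/p_2 .$$

By symmetry, assume $p_1\ge p_2$. At $\zeta=-\sqrt{p_1}$, the function $\ell_1$ has a simple zero, while $\ell_2$, $R(1,z)$ and $z$ are finite and nonzero. So $H$ has a simple pole there and $H_1/\ell_1$ has a pole of order three. Every other term has a pole of order at most two. This contradiction proves the claim.

*Step 5: the remaining terms.* Only integers $j\le1$ now occur. Degree one gives $H=\mathcal D_1R$. Differentiating this relation yields

$$H_1\ell_2+H_2\ell_1-H_{12}=\xi_1\ell_2+\eta_1\ell_1-(\xi_1+\eta_1)N-\mathcal D_1N .$$

Thus (2.8) becomes

$$(\mathcal D-\mathcal D_1)\log c+k-\xi_1-\eta_1+(\xi_1\ell_2+\eta_1\ell_1)/N=0.\tag{2.11}$$

Its term of degree zero says that $\xi_0R_1+\eta_0R_2+\xi_1/\ell_1+\eta_1/\ell_2$ is constant. Differentiating in $z$ with (A.1), we get

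$$z\,(\xi_0+\xi_1/\ell_1^2)=\eta_0+\eta_1/\ell_2^2.\tag{2.12}$$

Its term of degree $-1$, evaluated at $s=1$, gives

$$\alpha\Big(\xi_{-1}R_1+\frac{\eta_{-1}R_2}z\Big)+\rho S=0,\tag{2.13}$$

where

$$S=\xi_0(z\ell_2-\ell_1)+\eta_0(\ell_1/z-\ell_2)-\xi_1/\ell_1-\eta_1/\ell_2 .$$

Since $\ell_1,\ell_2$ are not constant, (2.12) shows that $(\xi_0,\xi_1)$ vanishes if and only if $(\eta_0,\eta_1)$ does. Suppose that neither vanishes. Letting $z\to\infty$ and $z\to0$ in (2.12) gives $m_1,m_2<1$ and

$$\xi_0=-\frac{\xi_1}{(1-m_1)^2}\ne0,\qquad\eta_0=-\frac{\eta_1}{(1-m_2)^2}\ne0 .$$

As $m_2>0$, we have $\eta_0+\eta_1\ne0$. By (2.12), the quantity $\ell_1(1,z)-(1-m_1)=\int_z^\infty\rho(1,z')\,dz'$ then has exact order $1/z$. Hence $\int_1^\infty z\rho(1,z)\,dz=\infty$.

On the other hand, $S\sim\xi_0z$, and both $\rho$ and $R_2$ are integrable in $z$. Divide (2.13) by $z$. The function $\alpha R_1/z\sim m_1(1-m_1)/z$ is not integrable at infinity, while the other terms are, so $\xi_{-1}=0$. Then (2.13) shows that $z\rho$ is integrable at infinity, a contradiction.

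Thus $\mathcal D_1=\mathcal D_0=0$, and (2.11) gives $k=0$. If $\mathcal D_j$ were the leading nonzero term, with $j<0$, then $\mathcal D_jR=0$. This would make $R_1/R_2$ proportional to $z^j$, whereas it is positive and increasing. So $\mathcal D=0$. $\square$

Fix $b_0$ such that Proposition 2 and Lemma A.2 apply to all $b>b_0$, and fix $b>b_0$. Put $\lambda_0=t_0/(s_0+t_0)$. We often use the following consequence of $\pi_j\le1$.

**(F)** On a fixed compact range of $s_0,t_0$, the image of $q_2$ under $\lambda_0(x,\cdot)$ has a density bounded uniformly in $x$. The same holds with the coordinates exchanged.

For a rectangle $W=\mathcal I\times\mathcal J$, let $\mathcal L_W$ be (1.2) on $W\cap\{\lambda_0\in\Lambda_b\}$, and zero elsewhere. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and set

$$\|w\|^2=\int_{\mathcal I}\xi^2dq_1+\int_{\mathcal J}\eta^2dq_2+\|h\|_{H^2(\Lambda_b)}^2+k^2 .$$

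**Lemma 1 (Stability).** *We have $\|\mathcal L_Ww\|_\mu\asymp\|w\|$, uniformly over rectangles whose images under $(s_0,t_0)$ are close enough to $[1/b,b]^2$.*

**Proof.** The upper bound follows from (F).

Choose $b'\in(b_0\vee\sqrt b,\,b)$ close to $b$, and let $W'=\mathcal I'\times\mathcal J'$ correspond to $[1/b',b']^2$. By Lemma A.2, compactness and $\pi_2>0$,

$$\int_{\mathcal J'}c_s^2\,\mathbb 1\{\lambda_0\in\Lambda_b\}\,dq_2\gtrsim1\tag{2.14}$$

uniformly for $s_0(x)$ in a neighborhood of $[1/b,b]$. The symmetric bound also holds.

Under $\mu$ restricted to $W'$, the density of $\log z$ is a convolution of two bounded functions that are positive almost everywhere on $[-\log b',\log b']$. It is therefore continuous and positive on $[-\log b,\log b]$.

Up to a compact operator involving $h,h',k$, we have

$$\mathcal L_{W'}w=\kappa\Big\{\xi c_s+\eta c_t+\frac{e^R\lambda(1-\lambda)}{s+t}\,h''(\lambda)\Big\}.$$

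By the two preceding paragraphs, the squared norms of these three terms control the $L^2$ norms of $\xi$, $\eta$ and $h''$. By (F), each cross product is a bilinear form with a bounded kernel with respect to a product of finite measures, so it is compact. Therefore $\mathcal L_{W'}^*\mathcal L_{W'}$ is a coercive operator plus a compact one.

Suppose that $\mathcal L_{W'}w=0$. As $\pi_j>0$, this holds almost everywhere for Lebesgue measure in $(s,t)$. Proposition 2 gives $\xi=\eta=k=0$. The leading coefficient of $P_0$ then gives $h=0$ on $\Lambda_b$. By the Fredholm alternative, $\mathcal L_{W'}$ is bounded below.

Finally, let $W\supset W'$. We already control $h$, $k$ and the restriction of $\eta$ to $\mathcal J'$. Isolate $\xi c_s$ in (1.2), square it, and integrate over $(\mathcal I\times\mathcal J')\cap\{\lambda_0\in\Lambda_b\}$. By (2.14), this controls $\xi$ on all of $\mathcal I$. The argument for $\eta$ is the same. $\square$

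## 2.4 Proof of the functional central limit theorem

Put $\Delta=T^{-1/2}\log T$ and $w_*=(\xi_*,\eta_*,h_*,k_*)=\theta_0-\tilde\theta$.

**Lemma 2 (Preliminary rate).** *We have $d(\tilde\theta,\theta_0)\to0$ in probability. With probability tending to one, the following bounds hold, the norms of $h_*$ being taken on $\Lambda_b$:*

$$\|w_*\|\lesssim\delta,\qquad\|h_*\|_{C^2}\lesssim\delta^{6/7},\qquad\|h_*\|_{C^3}\lesssim\delta^{4/7},\qquad\|h_*\|_{H^3}\lesssim\delta^{2/3}.\tag{2.15}$$

**Proof.** Condition on the first block. By Theorem 2, with probability tending to one, $\theta_0\in\Theta$ and Lemma 1 applies to $W$.

Put $\mathcal E(\theta)=\|r_\theta-r_{\theta_0}\|_\mu$. The summands of $\mathbb M(\theta)-\mathbb M(\theta_0)$ are i.i.d. and uniformly bounded. They have mean $\mathcal E(\theta)^2$ and $L^2$ norm $\lesssim\mathcal E(\theta)$.

The map $\theta\mapsto r_\theta(x,y)$ is Lipschitz in $s(x)$, $t(y)$, $a$ and the $C^2$ norm of $B$. By Theorem B.1(i), the bracketing entropy of the summands at radius $\tau$ is $O(1/\tau)$. Theorem B.1(ii) gives

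$$\mathbb E\sup_{\mathcal E(\theta)\le\tau}\big|\mathbb M(\theta)-\mathbb M(\theta_0)-\mathcal E(\theta)^2\big|\lesssim\sqrt{\tau/T_0}\qquad(\tau\ge T_0^{-1/3}).$$

Applying Markov's inequality on dyadic shells, we find that, uniformly in $\theta$,

$$\mathbb M(\theta)-\mathbb M(\theta_0)\ge\tfrac12\mathcal E(\theta)^2-O_{\mathbb P}(T_0^{-2/3}).$$

Since $T_0^{-2/3}=o(\delta^2)$, with probability tending to one $\theta_0$ is among the approximate minimizers of Step 2, and all of them satisfy $\mathcal E\le2\delta$. On this event,

$$d(\tilde\theta,\theta_0)\le2d(\bar\theta,\theta_0)+1/T,$$

which tends to zero in probability.

The $C^5$ bound now implies that $\tilde A\to A$ in $C^3(\Lambda_{4b^2})$. Write

$$r_0-\tilde r=[\kappa c_A-\tilde\kappa c_{\tilde A}](s_0,t_0)+\tilde\kappa\,[c_{\tilde A}(s_0,t_0)-c_{\tilde A}(\tilde s,\tilde t)].$$

On $W\cap\{\lambda_0\in\Lambda_b\}$, this equals

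$$\mathcal L_Ww_*+o_{\mathbb P}(1)\Big(|\xi_*|+|\eta_*|+|k_*|+\sum_{j\le2}|h_*^{(j)}(\lambda_0)|\Big),$$

where the $o_{\mathbb P}(1)$ is uniform. Lemma 1 and (F) yield $\|w_*\|\lesssim\delta+o_{\mathbb P}(1)\|w_*\|$. This proves the first bound, and Theorem B.2 gives the others. $\square$

With probability tending to one, $|\tilde q_j-q_j|\le\Delta$ on all intervals. We now fix an arbitrary sequence of realizations of the first three blocks along which this bound, (2.15), and the consistency of $\bar F,\bar G,\tilde\theta$ hold. It suffices to prove the theorem conditionally along every such sequence.

Let $\|g\|_V$ be the supremum of $|g|$ plus its largest total variation on a line parallel to an axis. Integration by parts gives

$$\Big|\int g\,d(\tilde q_j-q_j)\Big|\lesssim\Delta\|g\|_V,\qquad\Big|\int g\,d(\tilde\mu-\mu)\Big|\lesssim\Delta\|g\|_V.\tag{2.16}$$

Because $\tilde s$ and $\tilde t$ are monotone, $\|\tilde a_j\|_V\lesssim1$ and

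$$\|\tilde{\mathcal L}(0,0,h,k)\|_\infty\lesssim|k|+\|h\|_{C^2},\qquad\|\tilde{\mathcal L}(0,0,h,k)\|_V\lesssim|k|+\|h\|_{H^3}.\tag{2.17}$$

Put $[w]^2=\|w\|^2+\varepsilon\|h\|_{H^3}^2$. By Theorem B.2, $\|h\|_{C^2}\lesssim\varepsilon^{-1/4}[w]$.

**Lemma 3.** *For large $T$, the map $w\mapsto(h,k)$ is a bijection from $\mathcal V$ onto $H^3(\Lambda_b)\times\mathbb R$. Uniformly over $w\in\mathcal V$:*

*(a) $\|\tilde{\mathcal L}w\|_\infty\lesssim\varepsilon^{-1/4}[w]$ and $\|\tilde{\mathcal L}w\|_V\lesssim\varepsilon^{-1/2}[w]$;*

*(b) $\|\tilde{\mathcal L}w-\mathcal L_Ww\|_\mu=o(1)[w]$;*

*(c) $Q(w)=\|\tilde{\mathcal L}w\|_\mu^2+\varepsilon\|h\|_{H^3}^2+o(1)[w]^2\asymp[w]^2$.*

**Proof.** We have $|\tilde\lambda-\lambda_0|\le e_1(x)\vee e_2(y)$, where $e_1,e_2$ are constant multiples of $|\xi_*|,|\eta_*|$. Let $E\subset W$ be the set where exactly one of $\tilde\lambda,\lambda_0$ lies in $\Lambda_b$. By (F), $\mu(E)\lesssim\delta$, and the sections of $E$ have measure $o(1)$ uniformly.

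Together with (2.14) and (2.16), this gives $\int\tilde a_1^2\,d\tilde q_2\gtrsim1$ on $\mathcal I$. The first condition in (1.3) is thus equivalent to

$$\xi(x)=-\frac{\int\tilde a_1\{\tilde a_2\eta+\tilde{\mathcal L}(0,0,h,k)\}\,d\tilde q_2}{\int\tilde a_1^2\,d\tilde q_2}.\tag{2.18}$$

It follows that

$$\|\xi\|_\infty\lesssim\|\eta\|_{L^1(\tilde q_2)}+|k|+\|h\|_{C^2},\qquad\|\xi\|_V\lesssim\|\eta\|_{L^1(\tilde q_2)}+|k|+\|h\|_{H^3}.$$

By (2.16), $\|\eta\|_{L^1(\tilde q_2)}\lesssim\|w\|+\Delta\|\eta\|_V$. Add the symmetric inequalities and absorb the terms with a factor $\Delta$. This proves (a).

For (b), first consider the set where both $\tilde\lambda$ and $\lambda_0$ lie in $\Lambda_b$. There the coefficients of the two operators differ by $o(1)$ uniformly. For $j\le2$, the Cauchy–Schwarz inequality gives

$$|h^{(j)}(\tilde\lambda)-h^{(j)}(\lambda_0)|^2\le\sum_{i=1}^2e_i\int_{\Lambda_b}|h^{(j+1)}(\lambda)|^2\,\mathbb 1\{|\lambda-\lambda_0|\le e_i\}\,d\lambda .$$

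Integrate first in the variable on which $e_i$ does not depend. By (F), the result is $\lesssim\delta^2\|h\|_{H^3}^2\le\delta^2\varepsilon^{-1}[w]^2$. The set $E$ contributes $o(1)\|w\|^2+O(\delta\|h\|_{C^2}^2)$ to the squared norm. Since $\delta\varepsilon^{-1/2}\to0$, (b) follows.

By (a) and (2.16), replacing $\tilde\mu$ by $\mu$ in $Q(w)$ costs $O(\Delta\varepsilon^{-3/4})[w]^2=o(1)[w]^2$. Lemma 1 and (b) then give (c).

Finally, fix $(h,k)$ and minimize $\int(\tilde{\mathcal L}w)^2d\tilde\mu$ over the finitely many values of $\xi,\eta$ at the atoms of $\tilde q_1,\tilde q_2$. The normal equations are (1.3) at those atoms. Extending $\xi$ by (2.18), and $\eta$ by its analogue, gives an element of $\mathcal V$. If $w\in\mathcal V$ has $h=k=0$, then (1.3) gives $Q(w)=0$. So $\tilde{\mathcal L}w=0$ and $w=0$, by (c) and the bounds above. $\square$

**Proof of Theorem 3.** By Lemma 1, $\mathcal L$ is an isomorphism from $\mathcal H$ onto a closed subspace of $L^2(\mu)$. So each continuous linear form $\varphi$ on $H^2(\Lambda_b)$ has a unique representer $g_\varphi\in\mathcal L\mathcal H$, with $\int g_\varphi\,\mathcal Lw\,d\mu=\varphi(h)$ for all $w$. This proves (i).

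*Step 1: a linear representation.* By Lemma 3, $\mathcal V$ is a Hilbert space for the bilinear form $Q(\cdot,\cdot)$ associated with $Q$. Let $\|\varphi\|\le1$. Define $w_\varphi\in\mathcal V$ by $Q(w_\varphi,w)=\varphi(h)$ for all $w\in\mathcal V$, and put $\tilde g_\varphi=\tilde{\mathcal L}w_\varphi$. Then $[w_\varphi]\lesssim1$ and $\varphi(\hat h)=\mathcal R(\tilde g_\varphi)$. Therefore

$$\varphi(\hat A-A)=\big\{\mathcal R(\tilde g_\varphi)-\mathbb E\mathcal R(\tilde g_\varphi)\big\}+\Big\{\int\tilde g_\varphi(r_0-\tilde r)\,d\mu-\varphi(h_*)\Big\}.\tag{2.19}$$

*Step 2: the bias.* Take any $w$ with square integrable $\xi,\eta$ and $h\in H^3$, not necessarily in $\mathcal V$. By (1.3), (2.16) and Lemma 3(a),

$$\sup_x\Big|\int\tilde g_\varphi\tilde a_1\,dq_2\Big|+\sup_y\Big|\int\tilde g_\varphi\tilde a_2\,dq_1\Big|\lesssim\Delta\varepsilon^{-1/2}.$$

Using (1.3) and the element of $\mathcal V$ with the same $(h,k)$, we also have

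$$\int\tilde g_\varphi\,\tilde{\mathcal L}(0,0,h,k)\,d\tilde\mu=\varphi(h)-\varepsilon\langle h_\varphi,h\rangle_{H^3}.$$

Replace $\tilde\mu$ by $\mu$ using (2.16), (2.17) and $\Delta\varepsilon^{-1/4}\lesssim\varepsilon^{1/2}$. We obtain

$$\Big|\int\tilde g_\varphi\,\tilde{\mathcal L}w\,d\mu-\varphi(h)\Big|\lesssim\Delta\varepsilon^{-1/2}\big(\|w\|+\|h\|_{C^2}\big)+\varepsilon^{1/2}\|h\|_{H^3}.\tag{2.20}$$

Next, write

$$r_0-\tilde r=\kappa\,[c_A(s_0,t_0)-c_A(\tilde s,\tilde t)]+[\kappa c_A-\tilde\kappa c_{\tilde A}](\tilde s,\tilde t).$$

With $e=|\xi_*|+|\eta_*|+|k_*|$, Taylor's formula gives, on $W\cap\{\tilde\lambda\in\Lambda_b\}$,

$$|r_0-\tilde r-\tilde{\mathcal L}w_*|\lesssim e^2+e\,\|h_*\|_{C^3}+\|h_*\|_{C^2}^2 .$$

Use $\|\tilde g_\varphi\|_\infty\lesssim\varepsilon^{-1/4}$ for the first term and $\|\tilde g_\varphi\|_\mu\lesssim1$ for the other two. By (2.15) and (2.20), the second brace in (2.19) is bounded by a constant times

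$$\Delta\varepsilon^{-1/2}\delta^{6/7}+\varepsilon^{1/2}\delta^{2/3}+\varepsilon^{-1/4}\delta^2+\delta^{11/7}.$$

Up to logarithms, these terms are powers of $1/T$ with exponents

$$0.22+\tfrac27,\qquad0.28+\tfrac29,\qquad\tfrac23-0.14,\qquad\tfrac{11}{21}.$$

All four exceed $1/2$. The bias is thus $o(T^{-1/2})$, uniformly over $\|\varphi\|\le1$.

*Step 3: convergence of the representers.* Fix $\varphi$, and extend the first two components of $w_\varphi$ by zero. Along any subsequence, a further subsequence of $w_\varphi$ converges weakly to some $w_\infty\in\mathcal H$. The indicator of $W$ converges $\mu$-almost everywhere to that of the limiting window. So Lemma 3(b) shows that $\tilde g_\varphi$ converges weakly to $\mathcal Lw_\infty$.

For fixed $w$ with $\xi,\eta$ bounded and $h\in H^3$, bounded convergence gives $\tilde{\mathcal L}w\to\mathcal Lw$ in $L^2(\mu)$. Such $w$ are dense in $\mathcal H$, so (2.20) yields $\mathcal Lw_\infty=g_\varphi$. Moreover, by Lemma 3(c),

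$$\limsup\|\tilde g_\varphi\|_\mu^2\le\limsup Q(w_\varphi)=\lim\varphi(h_\varphi)=\varphi(h_\infty)=\|g_\varphi\|_\mu^2 .$$

Hence $\tilde g_\varphi\to g_\varphi$ strongly in $L^2(\mu)$.

*Step 4: the Gaussian limit.* Define $\Psi_\varphi$ from $g_\varphi$ as in the theorem. Taking $w=(0,0,0,1)$ shows that $\int g_\varphi\,dq=0$, so $\Psi_\varphi$ is centered.

Apply Hoeffding's decomposition to the first brace in (2.19). Its degenerate part has variance $O(T^{-2})$. By Step 3 and the uniform convergence of $\tilde r$ on $W$, its linear term converges in $L^2$ to $\Psi_\varphi$. Therefore, for every $\varphi$,

$$\sqrt{T_1}\,\varphi(\hat A-A)=\frac1{\sqrt{T_1}}\sum_i\Psi_{\varphi,i}+Z_{T,\varphi},\qquad\mathbb EZ_{T,\varphi}^2\lesssim\|\varphi\|^2,\qquad\mathbb EZ_{T,\varphi}^2\to0 .$$

Let $(\varphi_j)$ be the coordinate forms of an orthonormal basis of $H^1(\Lambda_b)$. The embedding $H^2\subset H^1$ is Hilbert–Schmidt, so $\sum_j\|\varphi_j\|^2<\infty$. By dominated convergence, $\sum_j\mathbb EZ_{T,\varphi_j}^2\to0$. Also, the $\Psi_{\varphi_j}$ are the coordinates of a square integrable random element of $H^1$, whose value at $\lambda$ is $\Psi_\lambda$.

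The central limit theorem in Hilbert spaces gives weak convergence in $H^1(\Lambda_b)$, and hence in the uniform norm. Since $T_1/T\to1$, this proves (ii) for $\hat A$. The delta method applied to (1) gives the result for $\hat\nu$.

The formula in (iii) follows by expanding $\mathbb E\Psi_\lambda^2$. If this variance were zero, then $g_\lambda=g_\lambda^{(1)}+g_\lambda^{(2)}$ would hold $\mu$-almost everywhere, since $r_0>0$. Taking $y$ outside the window gives $g_\lambda^{(1)}=0$, and similarly $g_\lambda^{(2)}=0$. Then $g_\lambda=0$, which contradicts (i). $\square$

# Conclusion

When each maximum may be lost because of its own size, max-stability still determines the dependence structure. For smooth, strictly curved Pickands functions, the Madogram keeps its complete-data rate of convergence, with no smoothness condition on the missing mechanism.

Theorem 3 concerns a fixed distribution and compact subsets of $(0,1)$. We do not claim uniformity near independence, nor minimal variance. The estimators require an upper bound $M$ and involve nonconvex minimizations, and their finite-sample behavior remains to be studied.

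# Bibliography

[Bickel et al., 1993] Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

[Bladt, 2026] Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

[Boulin, 2021] Boulin, A. (2021). *Non parametric estimation of the Madogram in missing data and outliers setting*. Internship report, ENSAE and LJAD.

[Boulin et al., 2022] Boulin, A., Di Bernardino, E., Laloë, T., and Toulemonde, G. (2022). Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. *Journal of Multivariate Analysis*, 192.

[Brown, 1990] Brown, C. H. (1990). Protecting against nonrandomly missing data in longitudinal studies. *Biometrics*, 46:143–155.

[Chernozhukov et al., 2022] Chernozhukov, V., Newey, W. K., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica*, 90:967–1027.

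[D'Haultfœuille, 2010] D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154:1–15.

[Genest and Segers, 2009] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *The Annals of Statistics*, 37:2990–3022.

[Járai, 2005] Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

[Lehmann and Casella, 1998] Lehmann, E. L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd edition. Springer.

[Li et al., 2023] Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 79. arXiv:2207.08535.

[Marcon et al., 2017] Marcon, G., Padoan, S., Naveau, P., Muliere, P., and Segers, J. (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. *Journal of Statistical Planning and Inference*, 183:1–17.

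[Naveau et al., 2009] Naveau, P., Guillou, A., Cooley, D., and Diebolt, J. (2009). Modelling pairwise dependence of maxima in space. *Biometrika*, 96:1–17.

[Nirenberg, 1959] Nirenberg, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162.

[Pickands, 1981] Pickands, J. (1981). Multivariate extreme value distributions. *Proceedings of the 43rd Session of the International Statistical Institute*.

[Segers, 2015] Segers, J. (2015). Hybrid copula estimators. *Journal of Statistical Planning and Inference*, 160:23–34.

[Simpson and Northrop, 2025] Simpson, E. S. and Northrop, P. J. (2025). Accounting for missing data when modelling block maxima. arXiv:2512.15429.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Appendix A. Study of the Pickands dependence function

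The function $R$ is concave, homogeneous of degree one, nondecreasing and $1$-Lipschitz in each variable. It satisfies $0\le R\le s\wedge t$. Put

$$m_1=\lim_{t\to\infty}R(1,t)=A'(1-),\qquad m_2=\lim_{s\to\infty}R(s,1)=-A'(0+).$$

Then $R\le m_1s\wedge m_2t$, and each $m_j$ vanishes if and only if $A\equiv1$. The following facts are classical.

**Lemma A.1.** *The conditional law of the second coordinate of $C$ given the first has a version $K(u,\cdot)$ that is weakly continuous on $[0,1]$. For $u,v\in(0,1)$,*

$$C_1(u,v)=K(u,[0,v])=v\,\ell_1e^R,\qquad K(0,[0,v])=v^{1-m_2},\qquad K(1,[0,v])=(1-m_1)v,$$

*where $\ell_1$ is taken right-continuous in $v$. The function $C_1$ is nonincreasing in $u$. Symmetric statements hold for $K^*(v,[0,u])=C_2(u,v)$.*

**Proof.** Differentiate $C=uv\,e^R$. By convexity and homogeneity, $\ell_1$ is a nonincreasing function of $z$, with limit $1$ at $0$ and limit $1-m_1$ at infinity. It has at most countably many jumps, which gives weak continuity on $(0,1)$. The two limits give the formulas at $u=0$ and $u=1$. Monotonicity holds because $\ell_1$ and $R$ are nondecreasing in $s$. $\square$

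Under Assumption D we have $0<\ell_j<1$, and Euler's relations give

$$\ell_{11}=z\rho,\qquad\ell_{22}=\rho/z,\qquad\alpha_1=\rho(z\ell_2-\ell_1),\qquad\alpha_2=\rho(\ell_1/z-\ell_2).\tag{A.1}$$

In particular, $R_1/R_2$ is strictly increasing in $z$. Also, $\int_0^\infty\rho(1,z)\,dz=\int_0^\infty R_2(1,z)\,dz=m_1$.

**Lemma A.2.** *Under Assumption D, the following holds for all large $b$, and for all $b>1$ if $A$ is analytic. For every $s\in[1/b,b]$, there is $t$ with $t,\,t/s\in(1/b,b)$ and $c_s(s,t)\ne0$. The symmetric statement holds for $c_t$.*

**Proof.** We first show that, for each $s\ge0$, the function $P_1(s,\cdot)$ of (2.9) does not vanish identically on $(1,\infty)$.

For $s>0$, we have

$$c_s\,e^{-t}=-\partial_t\big\{e^{R-t}(R_1\ell_1+z\rho)\big\}.$$

If $c_s(s,t)=0$ for all $t>s$, the expression in braces is a positive constant there. Then $\rho$ grows exponentially in $t$, which contradicts its integrability.

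For $s=0$, we have $P_1(0,z)=\rho_1(1,z)$. If this vanishes for $z>1$, then $\rho$ is a positive multiple of $1/t$ on that cone, which again contradicts integrability.

The analytic case follows at once. In general, the leading coefficient of $P_1$ is positive, so there is $s_1\ge2$ such that $P_1(s,3/4)>0$ for $s\ge s_1$. By compactness, there is $z_1>1$ such that, for every $s\in[0,s_1]$, the function $P_1(s,\cdot)$ is nonzero somewhere on $(1,z_1)$. Any $b>s_1z_1$ has the required property. $\square$

# Appendix B. Auxiliary results

**Theorem B.1** (Theorems 2.7.1 and 2.7.5 and Lemma 3.4.2 of [van der Vaart and Wellner, 1996])**.**

*(i) A uniformly bounded class of monotone functions has $L^2(P)$ bracketing entropy $O(1/\tau)$ at radius $\tau$, uniformly in the probability measure $P$. A ball of $C^3$ on a compact interval has entropy $O(\tau^{-1/3})$ for the uniform norm. Hence a ball of $C^5$ has entropy $O(\tau^{-1/3})$ for the $C^2$ norm.*

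*(ii) Let $\mathcal F$ be a uniformly bounded class with $Pf^2\le\tau^2$ for all $f\in\mathcal F$, and put*

$$\mathcal B=\int_0^\tau\sqrt{1+\log N_{[\,]}(x,\mathcal F,L^2(P))}\,dx .$$

*For the empirical measure $\mathbb P_n$ of $n$ i.i.d. observations,*

$$\mathbb E^*\sup_{f\in\mathcal F}\sqrt n\,|\mathbb P_nf-Pf|\lesssim\mathcal B\Big(1+\frac{\mathcal B}{\tau^2\sqrt n}\Big).$$

**Theorem B.2** (Gagliardo–Nirenberg inequalities, [Nirenberg, 1959])**.** *On a compact interval,*

$$\|h\|_{C^2}\lesssim\|h\|_{H^2}^{1/2}\|h\|_{H^3}^{1/2},\qquad\|h\|_{H^3}\lesssim\|h\|_{H^2}^{2/3}\|h\|_{C^5}^{1/3},$$

$$\|h\|_{C^2}\lesssim\|h\|_{H^2}^{6/7}\|h\|_{C^5}^{1/7},\qquad\|h\|_{C^3}\lesssim\|h\|_{H^2}^{4/7}\|h\|_{C^5}^{3/7}.$$
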